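# Hidden Convexity and Optimal Hypergradient Complexity for Bilevel Optimization with a Degenerate Lower Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for the implicit objective of a bilevel problem usually require a uniform growth condition on the lower level. Barrier-based methods instead assume a Polyak-Łojasiewicz inequality for the squared lower-level gradient, jointly in both variables, but they only reach KKT points of a relaxation. We show that this joint condition makes the original problem tractable when lower-level stationary points are minimizers and the solution map has bounded jumps. A computable change of variables turns the lower level into a convex problem with a linear tilt. For a smooth implicit objective, a randomized method finds a hypergradient of norm $\delta$ with $\tilde{\mathcal O}(\delta^{-5/2})$ oracle calls, however degenerate the lower level is. This rate is optimal up to logarithms, and deterministic methods need a number of calls at least linear in the dimension. We also prove polynomial bounds for nonsmooth and discontinuous implicit objectives.

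## I. Introduction

We study the bilevel optimization problem
$$
\min_{x\in\mathbb R^n}\ \ell(x):=\inf_{y\in Y(x)}f(x,y),\qquad Y(x)=\operatorname*{argmin}_{y\in\mathbb R^m}g(x,y).\tag{BLO}
$$
Our goal is a stationary point of $\ell$ itself when $\nabla^2_{yy}g$ may be singular and $Y$ may jump.

### A. Related Work

Chen, Xu and Zhang [4] showed that lower-level convexity does not suffice: zero-respecting methods can be stalled arbitrarily long even when $\ell$ is a one-dimensional quadratic. Positive results therefore impose a growth condition in $y$, uniformly in $x$. Examples are the Polyak-Łojasiewicz (PL) inequality or an error bound [4]–[7], and uniform convexity [8]. Jiang et al. [9] smooth a discontinuous, algorithm-defined implicit objective, and bound the lower-level cost when all degeneracies are folds.

A second line of work replaces the lower level by the constraint
$$
h(x,y):=\|\nabla_yg(x,y)\|^2\le\varepsilon^2.\tag{1}
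$$
Building on the safe gradient flow [2], Sharifi, Yazdandoost Hamedani and Fazlyab [1] minimize $f$ subject to (1) by a sequential QCQP method. The regularity condition in their comparison table is PL($h$), the PL inequality for $h$ in $(x,y)$ jointly. Under the same condition, [3] reaches a KKT residual $\delta$ in $\mathcal O(\delta^{-3})$ steps. PL($h$) lets the upper-level variable compensate for a singular $\nabla^2_{yy}g$. These works do not determine whether it also makes (BLO) tractable.

### B. Contributions

We answer this question when lower-level stationary points are minimizers, which is the case in which the reformulation in [1] is exact.

1. PL($h$) gives the lower level a computable convex normal form (Theorem 1).
2. For smooth $\ell$, the complexity of reaching $\|\nabla\ell\|\le\delta$ is $\tilde\Theta(\delta^{-5/2})$ (Theorems 2 and 3). The dimension enters only logarithmically, which is impossible without randomization (Proposition 1).
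3. Goldstein stationarity has polynomial cost for Lipschitz and for discontinuous $\ell$ (Theorem 4).

To our knowledge, these are the first such bounds for a class on which the lower level has no uniform growth condition.

| Result | Lower level | Measure | Complexity |
|---|---|---|---|
| [1] | PL($h$) | step norm for (1) | $\mathcal O(\delta^{-2})$, fixed $\varepsilon$ |
| [3] | PL($h$) | KKT residual | $\mathcal O(\delta^{-3})$ |
| [4] | PL($g+\lambda f$), small $\lambda$ | hypergradient | $\tilde{\mathcal O}(\delta^{-2})$ |
| Theorems 2, 3 | PL($h$) | hypergradient | $\tilde\Theta(\delta^{-5/2})$ |

*Table I. Cost of making the stated norm at most $\delta$. Each row has further smoothness assumptions.*

## II. Main Results

Write $z=(x,y)$, $\mathcal M=\{z:y\in Y(x)\}$ and $v(x)=\min_yg(x,y)$. An oracle call returns $f$, $g$, their gradients and one Hessian-vector product of $g$, where these exist.

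Fix $L\ge1$ and $\sigma,\delta,r,\varepsilon\in(0,1]$. The symbol $\mathcal O$ hides polynomials in $L$. The symbol $\tilde{\mathcal O}$ also hides powers of logarithms of $n$, $1/\sigma$ and the inverse tolerances. No upper bound depends on $m$.

**Assumption 1 (Smoothness and Initialization).** $f$ and $\nabla g$ are $L$-Lipschitz. The initial point satisfies $h(z^0)\le\sigma^2$ and $\ell(x^0)-\inf\ell\le L$.

**Assumption 2 (Joint Error Bound).** Every $Y(x)$ is nonempty, and $\operatorname{dist}(z,\mathcal M)\le\|\nabla_yg(z)\|/\sigma$ for all $z$.

**Assumption 3 (Bounded Jumps).** For $z,z'\in\mathcal M$, both $|f(z)-f(z')|$ and $\|\nabla_xg(z)-\nabla_xg(z')\|$ are at most $L(1+\|x-x'\|)$.

These three assumptions hold throughout. The next is used only where stated.

**Assumption 4 (Lipschitz Implicit Objective).** $\nabla f$ and $\nabla^2g$ are $L$-Lipschitz, and $|f(z)-f(z')|\le L\|x-x'\|$ for $z,z'\in\mathcal M$.

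**Remark 1.** If lower-level minimizers exist, each of the following implies Assumption 2.

1. $g(x,\cdot)$ is strongly convex or PL, uniformly in $x$.
2. Lower-level stationary points are minimizers, and $h\in C^1$ satisfies PL($h$), that is, $h\le\|\nabla h\|^2/(2\mu)$. Indeed, $\|\nabla\sqrt h\|\ge\sqrt{\mu/2}$ off $\mathcal M$, so Ekeland's principle gives the bound for any $\sigma\le\sqrt{\mu/2}$.
3. $g(x,y)=g_0(y)-x^\top y$ with *any* smooth convex $g_0$. Here $\sigma=1$, and PL($h$) holds if $g_0\in C^2$.

In the third case, Assumption 3 holds if $\nabla g_0(y)-cy$ is bounded for some $c>0$. Thus $g_0$ may be constant on a ball.

Replacing $g$ by $g-\frac L2\|x\|^2$ and doubling $L$ leaves (BLO) unchanged. In the upper bounds we therefore assume that $g$ is concave in $x$. Then $\psi=-v$ is convex. Since $v(x')\le g(x',y)\le v(x)+\nabla_xg(z)^\top(x'-x)$ for $z\in\mathcal M$,
$$
-\nabla_xg(z)\in\partial\psi(x)\qquad(z\in\mathcal M).\tag{2}
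$$

To measure stationarity of a nonsmooth $\ell$, call $\delta'$ a *descent rate* at $x$ if some unit vector $d$ satisfies
$$
\ell(x'+td)\le\ell(x')-\delta't
$$
whenever $t>0$ and both points lie in the open ball $B(x,r)$. Let $\mathcal G_r(x)$ be the supremum of zero and all descent rates. For Lipschitz $\ell$, separation shows that $\mathcal G_r(x)$ bounds the distance from $0$ to the Goldstein $r$-subdifferential.

### A. Caveat of KKT Stationarity

Fix two smooth functions with bounded derivatives. The first, $\Gamma:\mathbb R\to[0,1]$, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The second, $\phi$, is bounded, has $|\phi'|\le1$, and is the identity on $[-2,2]$.

Let $\mathcal P$ be the class of instances with $g$ convex in $y$, PL($h$), and $L$-Lipschitz $\nabla\ell$, that satisfy Assumptions 1–4 with $z^0=0$, $\sigma=1$ and a sufficiently large universal $L$.

**Proposition 1.** For every deterministic algorithm making $k<(n-1)/2$ calls, there is an instance in $\mathcal P$ with $m=n$ on which its output satisfies $\|\nabla\ell(\hat x)\|=\mathcal G_r(\hat x)=1$.

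*Proof.* Let $\gamma$ be smooth and convex, zero on $[-1,1]$, with $\gamma''=1$ outside $[-2,2]$. For a unit vector $d$, put
$$
g=\tfrac12\|y\|^2-\tfrac12(d^\top y)^2+\gamma(d^\top y)-x^\top y,\qquad f=-\phi(d^\top x)\,\Gamma(2|d^\top y|).
$$
On $\mathcal M$, either $d^\top x=0$ or $|d^\top y|>1$. Hence $f=\ell(x)=-\phi(d^\top x)$ there, and the instance lies in $\mathcal P$ by Remark 1.

Run the algorithm on $f\equiv0$, $g=\frac12\|y\|^2-x^\top y$. Choose $d$ orthogonal to its output and to the $y$-parts of all query points and Hessian directions. The two instances give the same answers, so $d^\top\hat x=0$. ∎

In this example, every point with $h<\varepsilon^2$ and $|d^\top y|<1/2$ locally minimizes $f$ subject to (1). It is a fixed point of the method of [1], although $\ell$ has slope one near the origin. A random initialization therefore does not remove the difficulty.

### B. Hidden Convexity via a Change of Variables

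Define
$$
\pi(z)=x-\tfrac1{2L}\nabla_xg(z),\qquad\mathcal M_u=\{z\in\mathcal M:\pi(z)=u\}.
$$
By (2), $\pi$ is Minty's coordinate [10] on the graph of $\partial\psi$. Assumption 2 makes it efficiently invertible.

**Theorem 1.** There is a convex $\Theta:\mathbb R^n\to\mathbb R$ with $1$-Lipschitz gradient such that:

(i) Every $\mathcal M_u$ is nonempty, and $x=\nabla\Theta(u)$ for $z\in\mathcal M_u$.

(ii) $\operatorname{dist}(z,\mathcal M_{u'})=\mathcal O(\sigma^{-2})\|u-u'\|$ for $z\in\mathcal M_u$.

(iii) From a point within $R$ of $\mathcal M_u$, a point within $\zeta\le1$ of it can be computed with $\mathcal O\big(\sigma^{-2}\log^2\frac{2+R}{\sigma\zeta}\big)$ gradients of $g$.

Thus the lower level is equivalent to $u\in\operatorname{argmin}_{u'}\{\Theta(u')-x^\top u'\}$, even if $g$ is nonconvex in $y$.

*Proof.* Let $\Theta$ be the convex conjugate of $\frac12\|x\|^2+\frac1{2L}\psi(x)$. Then $\nabla\Theta$ is the proximal map of $\psi/(2L)$, and (2) gives $x=\nabla\Theta(\pi(z))$ on $\mathcal M$. Set
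$$
g_u(y)=\max_x\{g(x,y)-L\|x-u\|^2\}\ \ge\ v_u:=\max_x\{v(x)-L\|x-u\|^2\}.
$$
The first maximizer, $x_u(y)$, is the fixed point of the $\frac12$-contraction $x\mapsto u+\frac1{2L}\nabla_xg(x,y)$. It is $2$-Lipschitz in $u$ and $1$-Lipschitz in $y$. Hence $\nabla g_u(y)=\nabla_yg(x_u(y),y)$ is $2L$-Lipschitz.

Let $z=(x,y)$ with $x=x_u(y)$. Let $\tilde z\in\mathcal M$ be nearest to $z$, and put $e=\|z-\tilde z\|$. Using $\nabla_yg(\tilde z)=0$ and $2L(x-u)=\nabla_xg(z)$,
$$
\begin{aligned}
g_u(y)-v_u&\le g(z)-g(\tilde z)+L\|\tilde x-u\|^2-L\|x-u\|^2\\
&\le(\nabla_xg(\tilde z)-\nabla_xg(z))^\top(x-\tilde x)+\tfrac32Le^2\\
&\le\tfrac52Le^2\le\tfrac{5L}{2\sigma^2}\|\nabla g_u(y)\|^2.
\end{aligned}
$$
So $g_u$ is PL with $\mu=\sigma^2/(5L)$, for every $u$.

A smooth $\mu$-PL function attains its minimum and satisfies [11]
$$
\tfrac\mu2\operatorname{dist}(y,\operatorname{argmin}g_u)^2\le g_u(y)-\min g_u\le\tfrac1{2\mu}\|\nabla g_u(y)\|^2.\tag{3}
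$$
The points $(x_u(y),y)$ with $y\in\operatorname{argmin}g_u$ are exactly $\mathcal M_u$, which proves (i). For $z\in\mathcal M_u$ we have $\|\nabla g_{u'}(y)\|\le2L\|u-u'\|$, so (3) proves (ii).

For (iii), apply gradient descent to $g_u$ with step $1/(2L)$, computing $x_u(y)$ to accuracy $\zeta'$ by the contraction. Each step multiplies the gap by at most $1-\mu/(2L)$ and adds at most $L\zeta'^2/4$. Take $\zeta'$ a small multiple of $\mu\zeta/L$ and use (3). ∎

### C. Search Direction Selection via Adaptive Probing

For $\tau\in(0,1]$ and a center $a\in\mathbb R^n$, define
$$
U(a)=\operatorname*{argmin}_u\{\Theta(u)+\tfrac\tau2\|u\|^2-a^\top u\},\qquad X(a)=\nabla\Theta(U(a))=a-\tau U(a),
$$
and $\Phi=\ell\circ X$. Each point of $\mathcal M_{U(a)}$ solves the original lower level exactly at $X(a)$. Monotonicity of $\nabla\Theta$ makes $X$ nonexpansive, so Assumption 3 gives
$$
\|U(a)-U(a')\|\le2(1+\|a-a'\|).\tag{4}
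$$

We start from $a^0=x^0+\tau\pi(z^0)$. Some $\tilde z\in\mathcal M$ is within $1$ of $z^0$, and $X(\tilde x+\tau\pi(\tilde z))=\tilde x$. Under Assumption 4, it follows that $\Phi(a^0)-\inf\ell=\mathcal O(1)$.

**Lemma 1 (Evaluation).** Under Assumption 4, $\Theta\in C^2$, $\Phi\in C^1$, and
$$
DX(a)=I-Q(a),\qquad Q(a)=\tau DU(a)=\tau\big(\nabla^2\Theta(U(a))+\tau I\big)^{-1}.
$$
Given $a$ and $\eta>0$, $\tilde{\mathcal O}(\sigma^{-2}\tau^{-1/2})$ calls produce:

- a point within $\eta$ of $\mathcal M_{U(a)}$;
- a vector $q$ with $\|q\|\le L$ and $\|q-\nabla\Phi(a)\|\le\eta$;
- an implicit symmetric matrix $0\preceq\hat Q\preceq I$ with $\|\hat Q-Q(a)\|\le\eta$.

Each product with $\hat Q$ has the same cost. The distance from the previously evaluated center enters only logarithmically.

*Proof.* See Appendix A. ∎

For smooth $\ell$ we have $\nabla\Phi=(I-Q)\nabla\ell(X)$. The hypergradient is therefore invisible in directions where $Q\approx I$. We perturb the center, favoring directions that were invisible in earlier samples.

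Let $p$ be the smallest positive odd integer with $p\ge\ln n$. Fix $s\in(0,1]$, and maintain a matrix $B$, initially $pI$.

> **Probe**$(a)$
> 1. Draw independent $\xi_0,\dots,\xi_4\sim\mathcal N(0,I)$ and set $\omega_i=B^{(p-1)/2}\xi_i$.
> 2. Set $w=s\,\omega_0\big/\big(\frac14\sum_{i=1}^4\|\omega_i\|^2\big)^{1/2}$.
> 3. Obtain $q$ and $\hat Q$ at $a+w$ from Lemma 1.
> 4. Update $B\leftarrow B+\hat Q$ and return $q$.

The update of $B$ is a polynomial-potential version of matrix multiplicative weights [12].

**Lemma 2 (Average Visibility).** Make $T$ probes starting from $B=pI$, choosing each center $a_j$ before its Gaussian vectors are drawn. Then $\mathbb E[\|w_j\|^2\mid\text{past}]\le2s^2$, and $\bar Q=\frac1T\sum_jQ(a_j+w_j)$ satisfies
$$
\mathbb E\|\bar Q\|\le\frac{3p}T+7\eta+\frac{22\tau}s.
$$

*Proof.* Condition on the past and let $W=B^{p-1}/\operatorname{tr}B^{p-1}$. Given $\xi_1,\dots,\xi_4$, the vector $w$ is Gaussian with covariance $\varsigma^2W$, where $s^2/\varsigma^2$ is a convex combination of variables distributed as $\chi^2_4/4$. Jensen's inequality gives $\mathbb E\varsigma^2\le2s^2$ and $\mathbb E\varsigma^{-1}\le1/s$.

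Gaussian integration by parts and (4) yield
$$
\varsigma^2\,\mathbb E_w\operatorname{tr}(WQ(a+w))=\tau\,\mathbb E_w\,w^\top(U(a+w)-U(a))\le2\tau(\varsigma+\varsigma^2).
$$
Hence $\mathbb E\operatorname{tr}(W\hat Q)\le\eta+4\tau/s$.

Let $Z=B^{-1/2}\hat QB^{-1/2}\preceq I/p$, so that $(I+Z)^p\preceq I+2pZ$. The Lieb–Thirring inequality [13] states that $\operatorname{tr}(B^{1/2}AB^{1/2})^p\le\operatorname{tr}(B^pA^p)$ for $A,B\succeq0$. With $A=I+Z$ it gives
$$
\operatorname{tr}(B+\hat Q)^p\le\operatorname{tr}B^p+2p\operatorname{tr}(B^{p-1}\hat Q).
$$
Write $\|B\|_p=(\operatorname{tr}B^p)^{1/p}$. Hölder's inequality gives $\operatorname{tr}B^{p-1}\le n^{1/p}\|B\|_p^{p-1}$, and $n^{1/p}\le\mathrm e$. By concavity of the $p$-th root,
$$
\|B+\hat Q\|_p\le\|B\|_p+2\mathrm e\operatorname{tr}(W\hat Q).
$$
Initially $\|B\|_p\le\mathrm ep$, and finally $\|B\|_p\ge T(\|\bar Q\|-\eta)$. Sum over the probes and take expectations. ∎

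### D. Convergence Analysis

> **Algorithm 1: Hypergradient Descent with Adaptive Probing**
>
> Set $s=\delta/(20L)$, $\tau=\eta=s/200$ and $T=27p$. For $k=0,\dots,K-1$:
> 1. Compute $z^k$ within $\min\{\eta,\varepsilon/L\}$ of $\mathcal M_{U(a^k)}$.
> 2. Reset $B=pI$ and let $\bar q$ be the average of $T$ calls of Probe$(a^k)$.
> 3. Set $a^{k+1}=a^k-\bar q/(4L)$.
>
> Return $\hat z=z^k$ for a uniformly random $k$.

**Theorem 2.** Suppose Assumption 4 holds and $\nabla\ell$ is $L$-Lipschitz. For a suitable $K=\mathcal O(\delta^{-2})$, Algorithm 1 satisfies $h(z^k)\le\varepsilon^2$ for every $k$ and
$$
\mathbb E\|\nabla\ell(\hat x)\|\le\delta.
$$
Its expected number of oracle calls is $\tilde{\mathcal O}(\sigma^{-2}\delta^{-5/2})$.

*Proof.* Feasibility follows from Step 1. Condition on $a^k$, and put $x=X(a^k)$, $\gamma=\nabla\ell(x)$ and $P=I-\bar Q$. Lemma 2 gives $\mathbb E\|\bar Q\|\le1/3$, so $\mathbb E\,\gamma^\top P\gamma\ge\frac23\|\gamma\|^2$.

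Since $X$ is nonexpansive, $\|\bar q-P\gamma\|\le\eta+\frac LT\sum_j\|w_j\|$. Also $\|a^{k+1}-a^k\|\le1/4$. By (4),
$$
x^+:=X(a^{k+1})=x-\tfrac1{4L}P\gamma+e,\qquad\|e\|\le\tfrac\eta4+\tfrac1{4T}\textstyle\sum_j\|w_j\|+3\tau.
$$
In particular, $\mathbb E\|e\|^2\le s^2$. The descent lemma, $P^2\preceq P$ and Young's inequality give
$$
\ell(x^+)\le\ell(x)-\tfrac3{16L}\gamma^\top P\gamma+\tfrac1{16L}\|\gamma\|^2+5L\|e\|^2.
$$
Thus $\mathbb E\ell(x^+)\le\ell(x)-\frac1{16L}\|\gamma\|^2+5Ls^2$. Summing over $k$,
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla\ell(X(a^k))\|^2\le\mathcal O(1/K)+\frac{\delta^2}5\le\frac{\delta^2}4.
$$
Passing from $X(a^k)$ to $x^k$ changes the gradient by at most $L\eta\le\delta/2$.

Each iteration uses $\mathcal O(pT^2)$ evaluations and products from Lemma 1. The distances between consecutive evaluated centers have bounded second moments, so the cost bound follows. ∎

**Theorem 3.** There is a universal $c_0>0$ such that, for every small $\delta$, the following holds in some dimensions $n,m\le\delta^{-\mathcal O(1)}$. Every randomized algorithm making at most $c_0\delta^{-5/2}$ expected calls on $\mathcal P$ has $\mathbb E\|\nabla\ell(\hat x)\|>\delta$ on some instance in $\mathcal P$.

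*Proof.* See Appendix B. ∎

### E. Nonsmooth Implicit Objectives

Both the smoothness and the continuity of $\ell$ can be dropped at polynomial cost.

**Theorem 4.** A randomized algorithm returns $\hat x$ with $\mathbb E\,\mathcal G_r(\hat x)\le\delta$ at the following expected cost.

(i) Under Assumption 4, it uses $\tilde{\mathcal O}(\sigma^{-2}r^{-3/2}\delta^{-15/2})$ calls.

(ii) If $f(x,\cdot)$ is constant on $Y(x)$ for almost every $x$, it uses $\tilde{\mathcal O}(\sigma^{-2}n^3r^{-4}\delta^{-3})$ values of $f$ and gradients of $g$.

The hypothesis in (ii) is automatic in case 3 of Remark 1, since $Y(x)=\{\nabla\psi(x)\}$ almost everywhere. Part (ii) rests on the following link between PL($h$) and PL($g$).

**Lemma 3 (PL at Almost Every Parameter).** Let $\mu(x)$ be the best global PL constant of $g(x,\cdot)$. If $x$ is uniform on any ball of radius $\rho\le1$, then for all $t>0$,
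$$
\Pr\{1/\mu(x)>t\}\le\frac{10nL}{\sigma^2\rho\,t}.
$$

Both results are proved in Appendix C.

## III. Conclusion

With an exact stationarity reformulation and bounded jumps, the regularity condition of [1] suffices to optimize the true implicit objective. For smooth $\ell$, an arbitrarily degenerate lower level costs a factor $\delta^{-1/2}$ over single-level optimization, up to logarithms, and this factor is unavoidable.

Unlike the method of [1], ours uses inner loops and the constants $L$ and $\sigma$, and its inner queries need not satisfy (1). We do not claim that the exponents in Theorem 4 are optimal. Whether part (ii) must depend polynomially on $n$ remains open.

## IV. Appendix

### A. Proof of Lemma 1

*Derivatives.* Fix $z\in\mathcal M_u$ and let $\beta=1/(2L)$. Denote the blocks of $\nabla^2g(z)$ by $H_{xx},H_{xy},H_{yx},H_{yy}$, and put
$$
C=(I-\beta H_{xx})^{-1}\succ0,\qquad S=H_{yy}+\beta H_{yx}CH_{xy}=\nabla^2g_u(y).
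$$
Expanding the PL inequality at $y$ shows that the spectrum of $S$ lies in $\{0\}\cup[\mu,2L]$, where $\mu=\sigma^2/(5L)$.

Let $e\in\ker S$. Since $H_{yy}\succeq0$, we have $H_{yy}e=0$ and $H_{xy}e=0$. By Assumption 2, $(x,y+te)$ is then within $\mathcal O(t^2/\sigma)$ of $\mathcal M$. Assumption 4 forces $\nabla_yf(z)^\top e=0$. Thus $\nabla_yf$ and the columns of $H_{yx}$ lie in the range of $S$.

By Theorem 1(ii), $\mathcal M_{u+\xi}$ contains a point $z+(\Delta x,\Delta y)$ at distance $\mathcal O(\sigma^{-2}\|\xi\|)$. Expanding $\pi$ and $\nabla_yg$ gives, up to errors of order $\|\xi\|^2$,
$$
\Delta x=C(\xi+\beta H_{xy}\Delta y),\qquad S\Delta y=-H_{yx}C\xi.
$$
The component of $\Delta y$ in $\ker S$ affects neither $\Delta x$ nor $f$ to first order. Therefore
$$
\nabla^2\Theta(u)=C-\beta CH_{xy}S^+H_{yx}C,\qquad\nabla(\ell\circ\nabla\Theta)(u)=\nabla^2\Theta(u)\nabla_xf-CH_{xy}S^+\nabla_yf.\tag{5}
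$$

*Approximation.* In $S$ and in (5), replace $C$ by $k$ terms of its Neumann series. Replace $S^+$ by $\frac1{2L}\sum_{j<k}(I-S/2L)^j$. Since $S^+$ is applied only on the range of $S$, the error is $\operatorname{poly}(k,L/\sigma)\,\mathrm e^{-k\mu/2L}$.

The resulting expressions are polynomials in the Hessian blocks and $\nabla f$, and the first is symmetric. Evaluating them at distance $\zeta\le1/k$ from $z$ changes them by $\operatorname{poly}(k,L)\zeta$. Together with Theorem 1(ii), this shows that both derivatives in (5) are continuous in $u$. It also shows that they can be applied to any accuracy with $\tilde{\mathcal O}(\sigma^{-2})$ calls.

The inverse function theorem now gives the formula for $Q$, and
$$
\nabla\Phi(a)=\tau^{-1}Q(a)\,\nabla(\ell\circ\nabla\Theta)(U(a)).
$$

*Cost.* The objective defining $U(a)$ is $\tau$-strongly convex and $2$-smooth. With gradient errors at most $\zeta$, accelerated gradient descent reaches distance $\operatorname{poly}(1/\tau)\zeta$ from the minimizer in $\tilde{\mathcal O}(\tau^{-1/2})$ steps [21, Prop. 4]. Theorem 1(iii) supplies these gradients, and then the point near $\mathcal M_{U(a)}$.

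To apply $(\nabla^2\Theta+\tau I)^{-1}$, use a Chebyshev approximation of $1/t$ on $[\tau/2,3]$, of degree $\tilde{\mathcal O}(\tau^{-1/2})$. All inner tolerances need only be polynomially small.

This yields a symmetric $\tilde Q$ within $\eta/4$ of $Q$. Set $\hat Q=(\tilde Q+\frac\eta4I)/(1+\frac\eta2)$. Finally, project the gradient estimate onto the ball of radius $L$, which contains $\nabla\Phi(a)$. ∎

### B. Proof of Theorem 3

We place a long lower-level chain between consecutive upper-level steps, as in [17], [18]. The new requirement is that $\sigma$, the jumps and the smoothness of $\ell$ remain universal constants. We achieve this by loading only one chain at a time. The treatment of unbounded queries follows [16], and the rotation argument is in the spirit of [19].

Let $\kappa=36N^2$ and $T=\kappa^2$, with the integer $N$ chosen below.

*Step 1: the lower level.* For $y=(y_0,\dots,y_{N+1})$, let $My$ list the consecutive differences of
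$$
(y_0/\sqrt N,\ y_1,\dots,y_N,\ y_{N+1}/\sqrt N).
$$
Then $\|M\|\le2$, and $M\nu=0$ for $\nu=(1,N^{-1/2},\dots,N^{-1/2},1)$.

Let $\mathbb R^m=\mathbb R^{N+2}\otimes\mathbb R^{m'}$ and $A=(\kappa^{-1}I+M^\top M)\otimes I$. Define orthonormal vectors
$$
e_{i,l}=e_l\otimes e_i\quad(0\le i\le T),\qquad\alpha_i=\tfrac1{\sqrt3}\,\nu\otimes e_{T+i}\quad(1\le i\le T),
$$
and write $k_i=e_{i,0}$.

Take a smooth convex $\Lambda$ that is zero on $(-\infty,-1]$ and the identity on $[1,\infty)$. With $x=(a,b)/\kappa\in\mathbb R^{2m}$, set
$$
g=g_0(y)-\kappa^{-1}b^\top y,\qquad g_0(y)=\tfrac12y^\top Ay+\Lambda\big(4\|y\|^2-20-\tfrac12y^\top Ay\big).
$$
The function $g_0$ is a smoothed maximum of two convex quadratics, so it is convex. It equals $\frac12y^\top Ay$ for $\|y\|\le2$ and $4\|y\|^2-20$ for $\|y\|\ge5$. As in Remark 1, $g$ meets all requirements of $\mathcal P$.

The vector $y=(I+\kappa M^\top M)^{-1}e_0$ satisfies $\nu^\top y=1$ and $\kappa\|My\|^2=y_0-\|y\|^2\le1/4$. By Cauchy–Schwarz,
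$$
|1-3y_{N+1}|\le2\sqrt{N(N+1)}\,\|My\|\le1/4,
$$
so $y_{N+1}\ge1/4$. Since $(\kappa A)^{-1}$ is nonexpansive,
$$
z\in\mathcal M,\ \|b-k_i\|\le\tfrac18\quad\Longrightarrow\quad\|y\|<2,\ \ e_{i,N+1}^\top y\ge\tfrac18.\tag{6}
$$

*Step 2: the upper level.* We choose universal constants in this order: $c$ small, then $C_1$ large, then $C_2$ large. Put $R=C_2\sqrt T$ and fix the following functions.

- $\vartheta$ is smooth and bounded below, with $\vartheta(0)=0$ and $-1\le\vartheta'\le0$. Its derivative is $0$ on $[-\frac12,\frac12]\cup[3,\infty)$ and $-1$ on $(-\infty,-1]\cup[1,2]$.
- $\chi$ is a smooth radial cutoff, equal to $1$ within radius $1/16$ and to $0$ beyond radius $1/8$.
- $\Pi$ is a radial nonexpansive map, bounded by $3R$ and equal to the identity within radius $2R$. Its Jacobian is $\mathcal O(1/R)$-Lipschitz.
- $V_1$ and $V_2$ are radial and vanish at $0$. Their radial derivatives at radius $t$ are $\min\{R,(t-R)_+\}$ and $\min\{2,t\}$.

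Write $a_i=\alpha_i^\top\Pi(a)$ and $b_i=k_i^\top b$. Let $\Gamma_0=1$, $\Gamma_i=\Gamma(a_i)$ and $R_i=\prod_{l>i}(1-\Gamma_l)$. Define $f=\kappa^{-2}\hat f$, where
$$
\begin{aligned}
\hat f={}&V_1(a)+V_2(b)+C_1\sum_{i=1}^T\vartheta(a_i)-\sum_{i=0}^T\Gamma_iR_i\,\phi(b_i)\\
&-c\sum_{i<T}\chi(b-k_i)\,\phi(a_{i+1})\,\big[\Gamma(16e_{i,N+1}^\top y)\,\chi(y/32)\big].
\end{aligned}
$$
By (6), every bracket may be replaced by $1$ on $\mathcal M$. Call the result $\hat\ell(a,b)$. Then $f=\ell=\kappa^{-2}\hat\ell$ on $\mathcal M$.

We check that the constants are universal. The terms of the last sum have disjoint supports, so only the sum $\sum_i\Gamma_iR_i\phi(b_i)$ needs attention. For $i<l$, let $R_{il}$ be $R_i$ with the factor $1-\Gamma_l$ removed. Then
$$
\sum_i\Gamma_iR_i\le1,\qquad\sum_{i<l}\Gamma_i\Gamma_lR_{il}\le1.
$$
Indeed, for independent trials with success probabilities $\Gamma_i$, the terms are the probabilities that the last success is at $i$, and that the last two are at $i$ and $l$.

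Differentiate this sum in the variables $(a_i,b_i)$ and use $(\Gamma')^2=\mathcal O(\Gamma)$. The squared gradient entries with index $i$ are $\mathcal O(\Gamma_iR_i)$. The squared Hessian entries with indices $i<l$ are $\mathcal O(\Gamma_i\Gamma_lR_{il})$. The remaining entries form bounded $2\times2$ diagonal blocks. So the gradient and Hessian of the sum are $\mathcal O(1)$.

Consequently $\hat f\ge-\mathcal O(T)$ and $\|\nabla\hat f\|=\mathcal O(\sqrt T)$, and $\nabla\hat f$ is $\mathcal O(1)$-Lipschitz. Since $T=\kappa^2$, the instance lies in $\mathcal P$.

*Step 3: if $a_T<1$, then $\|\nabla\hat\ell\|\ge c/2$.* Write $\nabla V_1(a)=\lambda a$. The other terms have $a$-gradient at most $2C_1\sqrt T$, so we may assume $\lambda\|a\|\le2C_1\sqrt T+1$. For large $C_2$, this forces $\|a\|<2R$ and $0\le\lambda\le c/2$.

If some $a_i$ lies in $(-\infty,-1]\cup[1,2]$, the derivative along $\alpha_i$ is at most $-C_1+\mathcal O(1)\le-1$.

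Otherwise, let $j<T$ be the last index with $\Gamma_j=1$. Locally, $\sum_i\Gamma_iR_i\phi(b_i)=\phi(b_j)$, and $|a_{j+1}|<1$. There are two cases.

- If $\|b-k_j\|\ge1/16$, then $\|\nabla_b\hat\ell\|\ge1/16-\mathcal O(c)\ge c/2$.
- If $\|b-k_j\|<1/16$, the derivative along $\alpha_{j+1}$ is at most $-c+\lambda\le-c/2$.

Choose the largest $N$ with $c/(2\kappa)>2\delta$. Then $a_T<1$ implies $\|\nabla\ell\|>2\delta$.

*Step 4: reaching $a_T\ge1$ is slow.* List the special vectors in the order
$$
e_{0,0},\dots,e_{0,N+1},\ \alpha_1,\ e_{1,0},\dots,e_{1,N+1},\ \alpha_2,\dots
$$
Let $\mathcal S_t$ be the span of the first $t$ of them, and $\mathcal S$ the span of all. The vector $\alpha_T$ has position $t^*=T(N+3)=\Theta(\delta^{-5/2})$.

Rotate $a$, $b$ and $y$ by one Haar-random orthogonal matrix. A query consists of six vectors of $\mathbb R^m$, counting the Hessian direction. We treat the output as a last query.

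Generate the rotation gradually, revealing it on the span of all query and answer vectors seen so far. Conditionally, it remains Haar-distributed between the orthogonal complements. Hence, in unrotated coordinates, each query vector is a linear combination of earlier vectors and one fresh standard Gaussian vector.

Draw these $6t^*$ Gaussian vectors in advance. Let $E\subset\mathbb R^{m'}$ be spanned by their $6t^*(N+2)$ blocks, and put $\mathcal V=\mathbb R^{N+2}\otimes E$. This space contains the Gaussian vectors and is $A$-invariant.

Since $E$ is uniformly distributed, the orthogonal projectors satisfy
$$
\mathbb E\|P_{\mathcal S}P_{\mathcal V}\|^2\le(2T+1)\dim E/m'.
$$
For polynomially large $m'$, we thus have $\|P_{\mathcal S}P_{\mathcal V}\|\le\theta:=1/(200R)$ with probability at least $3/4$. On this event, any $w\in\mathcal V+\mathcal S_{t-1}$ has inner product at most $2\theta\|w\|$ in absolute value with every special vector in position $t$ or later.

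Suppose the $t$-th query lies in $\mathcal V+\mathcal S_{t-1}$. The answers for $g$ are combinations of query vectors and their images under $A$, so they lie in $\mathcal V+\mathcal S_t$.

For $f$, every $\alpha_i$ in position at least $t$ has $|a_i|<1/2$. Every bracket whose vector $e_{i,N+1}$ is in position at least $t$ vanishes near the query. So each block of $\nabla f$ also lies in $\mathcal V+\mathcal S_t$.

By induction, an output produced after fewer than $t^*$ calls has $a_T<1$. If the expected number of calls is at most $t^*/4$, Markov's inequality gives $\|\nabla\ell(\hat x)\|>2\delta$ with probability at least $1/2$. Some fixed rotation therefore has $\mathbb E\|\nabla\ell(\hat x)\|>\delta$. ∎

### C. Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** We use the sliding-paraboloid argument behind the Alexandrov–Bakelman–Pucci estimate; see [20]. Let $\mathcal C_t$ be the closed set of points $x$ at which $\psi$ has a gradient $\gamma$ and
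$$
\psi(x')\le\psi(x)+\gamma^\top(x'-x)+\tfrac t2\|x'-x\|^2\quad\text{for all }x'.
$$
Take $x\in\mathcal C_t$ and $\tilde\gamma\in\partial\psi(\tilde x)$. Compare this bound with the tangent plane at $\tilde x$, at the point $x'=x+(\tilde\gamma-\gamma)/t$. This gives the first inequality below, and convexity gives the second:
$$
\tfrac1{2t}\|\gamma-\tilde\gamma\|^2\le\psi(x)-\psi(\tilde x)-\tilde\gamma^\top(x-\tilde x)\le(\gamma-\tilde\gamma)^\top(x-\tilde x).\tag{7}
$$
Hence the middle term is at most $2t\|x-\tilde x\|^2$.

For any $z$ and any $\tilde z\in\mathcal M$, smoothness gives, with $\tilde\gamma=-\nabla_xg(\tilde z)$,
$$
g(z)-v(x)\le\psi(x)-\psi(\tilde x)-\tilde\gamma^\top(x-\tilde x)+\tfrac L2\|z-\tilde z\|^2.\tag{8}
$$
Take $\tilde z$ nearest to $z$ and use Assumption 2. For $x\in\mathcal C_t$ and $t\ge L$, this gives $1/\mu(x)\le5t/\sigma^2$.

It remains to bound the measure of $\mathcal C_t$ in a closed ball $\bar B(\bar x,\rho)$. By Theorem 1(i), every subgradient of $\psi$ has the form (2). After subtracting a linear function from $\psi$, Assumption 3 therefore gives $\|\gamma\|\le L(1+\|x-\bar x\|)$ for all $\gamma\in\partial\psi(x)$.

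Let $t>2L/\rho$ and $\|w-\bar x\|\le\rho-2L/t$. The function $\psi(x)-\frac t2\|x-w\|^2$ has a maximizer $x$. It lies in $\mathcal C_t$ and satisfies $w=x-\nabla\psi(x)/t$. The subgradient bound then gives $\|x-\bar x\|\le\rho$.

By (7), the map $x\mapsto x-\nabla\psi(x)/t$ is nonexpansive on $\mathcal C_t$, so it cannot increase volume. Thus $\mathcal C_t$ fills a fraction at least
$$
\Big(1-\frac{2L}{t\rho}\Big)^n\ge1-\frac{2nL}{t\rho}
$$
of the ball. It follows that $\Pr\{1/\mu(x)>5t/\sigma^2\}\le2nL/(t\rho)$, which is also trivially true for $t\le2L/\rho$. ∎

**Proof of Theorem 4.** Both parts use the online-to-nonconvex conversion of [14], with estimates $q_j$ of norm at most $G$.

Run $K$ epochs of $T$ steps, and set $D=r/(2T)$. Each epoch starts with $d_1=0$ at the point $a_0$ where the previous one ended. Step $j$ draws $\theta_j$ uniformly from $[0,1]$, obtains $q_j$ at $a_{j-1}+\theta_jd_j$, and sets
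$$
a_j=a_{j-1}+d_j,\qquad d_{j+1}=\operatorname{Proj}_{\|d\|\le D}\Big(d_j-\tfrac D{G\sqrt T}q_j\Big).
$$
The regret bound for projected gradient descent is
$$
\textstyle\sum_jq_j^\top d_j+D\big\|\sum_jq_j\big\|\le DG\sqrt T.
$$
Suppose a function $\Psi$ with initial gap $\mathcal O(1)$ satisfies $\mathbb E[q_j^\top d_j\mid\text{past}]\ge\Psi(a_j)-\Psi(a_{j-1})-bD$. Telescoping shows that a uniformly random epoch has
$$
\mathbb E\Big\|\frac1T\sum_jq_j\Big\|\le\mathcal O\Big(\frac1{Kr}\Big)+b+\frac G{\sqrt T}.\tag{9}
$$

*Part (i).* Start from $a^0$ and obtain $q_j$ from Probe, resetting $B$ in each epoch. Here $G=L$. For a small $c$ depending on $L$, take
$$
K=\lceil1/(cr\delta)\rceil,\quad T=\lceil p/(c\delta)^2\rceil,\quad s=c\delta D,\quad\eta=(c\delta)^2,\quad\tau=\eta s.
$$
Return $\hat x$ within $r/8$ of $X(a_0)$ for a random epoch.

Given the past, $w_j$ and $\theta_j$ are independent. Since $\Phi$ is $L$-Lipschitz, integrating over $\theta_j$ shows that (9) holds with $\Psi=\Phi$ and $b=\eta+3Ls/D$.

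Let $a_j'=a_{j-1}+\theta_jd_j+w_j$. Except with probability $32Ts^2/r^2=\mathcal O(c\delta)$, all $\|w_j\|\le r/4$, and then all $X(a_j')$ lie in $B(\hat x,r)$. Let $\delta'$ be a descent rate at $\hat x$, with direction $d$. Since $DX=I-Q$ and $Q^2\preceq Q$,
$$
\nabla\Phi(a_j')^\top d\le-\delta'+L\|Q(a_j')d\|\le-\delta'+L\big(d^\top Q(a_j')d\big)^{1/2}.
$$
Averaging over $j$ gives
$$
\mathcal G_r(\hat x)\le\Big\|\frac1T\sum_jq_j\Big\|+\eta+L\|\bar Q\|^{1/2}.
$$
On the exceptional event, $\mathcal G_r\le L$. Lemma 2 and (9) now yield $\mathbb E\,\mathcal G_r(\hat x)=\mathcal O(c\delta)$.

There are $KT$ probes, each using $\mathcal O(pT)$ products. Since $\tau^{-1}=\tilde{\mathcal O}(r^{-1}\delta^{-5})$, Lemma 1 gives the stated cost.

*Part (ii).* We use a two-point estimator, as in [15], starting from $x^0$. Let $\rho=r/4$ and $\Psi(a)=\mathbb E\,\ell(a+\rho\xi+\rho\xi')$, with $\xi,\xi'$ independent and uniform on the unit ball. The function $\ell$ is Borel and locally bounded, so $\Psi\in C^1$. By the divergence theorem,
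$$
\nabla\Psi(a)=\tfrac n{2\rho}\,\mathbb E\big[(\ell(x_+)-\ell(x_-))\,\omega\big],\qquad x_\pm=a+\rho\xi\pm\rho\omega,
$$
where $\omega$ is uniform on the unit sphere. The difference is at most $2L$ in absolute value, by Assumption 3.

Run gradient descent with step $1/L$ on $g(x_\pm,\cdot)$, from the last computed $y$, until $h\le\zeta^2$, where $\zeta\le\sigma/2$. Replace $\ell(x_\pm)$ by the resulting values of $f$, and clip their difference to $[-2L,2L]$. This defines $q$, with $G=nL/\rho$.

By (3) applied to $g(x_\pm,\cdot)$, each value almost surely has error at most $L\zeta/\mu(x_\pm)$. Lemma 3 with $t=\zeta^{-1/2}$ bounds the bias by $b=\mathcal O(n^2\sqrt\zeta/(\sigma r)^2)$. Choose $\zeta$ polynomially small so that $b\le\delta/4$.

Return $\hat x=a_0$ for a random epoch. A descent rate $\delta'$ with direction $d$ implies $\nabla\Psi^\top d\le-\delta'$ on $B(\hat x,r/2)$. This ball contains all sample centers of the epoch. Orthogonality of the sampling errors and (9) give
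$$
\mathbb E\,\mathcal G_r(\hat x)\le\mathcal O\big(1/(Kr)\big)+2b+2G/\sqrt T\le\delta
$$
for suitable $K=\mathcal O(1/(r\delta))$ and $T=\mathcal O(n^2/(r\delta)^2)$.

Each inner run starts within $\mathcal O(1)$ of $\mathcal M$. Its initial gap is therefore $\mathcal O(1)$, by (8), convexity of $\psi$ and Assumption 3. It takes
$$
\mathcal O\big(1+\min\{\zeta^{-2},\ \mu(x_\pm)^{-1}\log(1/\zeta)\}\big)
$$
steps. Integrating the tail bound of Lemma 3 gives $\tilde{\mathcal O}(n/(\sigma^2r))$ expected steps. Multiplying by $2KT$ completes the proof. ∎
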